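# Learning Goal-Decomposition Rules When Every Query Is a Plan

Claude

*Autonomous unpublished manuscript*

**Abstract**

A goal-decomposition rule (d-rule) consists of a goal, a condition and a sequence of subgoals. Reddy and Tadepalli learn d-rules as Horn definitions, with membership queries in which time may be only partially ordered. We ask whether d-rules remain learnable when each query must be a plan, that is, a sequence of states. They do not. A single d-rule over a fixed set of predicates forces any learner that conjectures sets of d-rules to spend time exponential in a power of the rule's size. For sets of d-rules, the same holds even if arbitrary Horn definitions may be conjectured. Both bounds are unconditional. The cause is that one fact can achieve several subgoals: if at most $d$ subgoals per rule can be absorbed in this way, then sets of d-rules are learnable from plans in time $N^{O(d+1)}$.

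**Keywords** Goal-Decomposition Rule, Horn Definition, Planning, Queries, Exact Learning, Lower Bounds.

## §1 Introduction

Reddy and Tadepalli [15] proved that non-recursive Horn definitions are exactly learnable from equivalence and membership queries, and applied the result to planning. They write a d-rule as a Horn clause whose literals carry situations, ordered by a predicate `not-after`. Their algorithm forms the least general generalization (lgg) of two examples and prunes it with membership queries.

The examples in this application are plans, but the queries need not be. A situation in the lgg of two plans is a pair of situations, and pairs are ordered componentwise. The teacher is therefore asked about histories in which neither of two moments precedes the other. A teacher who can inspect the target rules can answer such questions. A teacher who can only watch a course of events and judge it cannot. This suggests our question: *are d-rules learnable when every query is a plan?*

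There is reason to expect so. The proof in [15] rests on strong compactness, which lets one membership query decide whether a candidate is subsumed by a target clause. Strong compactness survives the restriction to plans (Lemma 2.1). Moreover, Fortin et al. [9] learn path-shaped temporal queries from linear traces in polynomial time. Nevertheless, the answer is negative. Let $N$ bound the sizes of the target and of the counterexamples.

1. Learning **one** d-rule from plans takes time $2^{N^{\Omega(1)}}$ when hypotheses are sets of d-rules (Theorem 4.1). This is our main result. It bounds the total size of the queries, so it holds for randomized learners with unlimited computing power.
2. For sets of d-rules, changing the hypotheses does not help. The same bound holds for learners that conjecture Horn definitions (Theorem 4.3). Under cryptographic assumptions, no efficiently evaluable hypotheses suffice (Theorem 4.2).
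3. Call a subgoal *slack* if it unifies with its predecessor or with an atom of the condition. Sets of d-rules with at most $d$ slack subgoals each are learnable from plans in time $N^{O(d+1)}$ (Theorem 3.1). If subgoals must be achieved at distinct steps, all sets of d-rules are learnable in polynomial time (Corollary 3.1).

The hard rule hides a random key in its list of subgoals. It has exponentially many pairwise incomparable instances in which neighboring subgoals coincide and the key disappears. We arrange that a plan satisfying the rule must either guess a long stretch of the key or satisfy one of these instances. The learner thus sees only their union, which has no short description by d-rules.

Section 2 fixes notation. Section 3 states the learning problem and gives the algorithm. Section 4 proves the lower bounds, and Section 5 compares the results with earlier work.

## §2 Preliminaries

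Terms are variables or constants. Substitutions act on the right, so $\theta\sigma$ means $\theta$ followed by $\sigma$. All goals have the same predicate.

**Definition 2.1** A **d-rule** $\langle g,c,g_1\cdots g_k\rangle$ consists of a goal atom $g$, a finite set $c$ of atoms called the condition, and a list of atoms called subgoals. A **plan** $\Pi=\langle g,W_0,\ldots,W_T\rangle$ consists of a ground goal and a sequence of states, each a finite set of ground atoms. Size is the number of symbols, counting one for each state.

**Definition 2.2** A list $g_1\cdots g_k$ of ground atoms is **met** in an interval $I$ if there are times $\tau_1\le\cdots\le\tau_k$ in $I$ with $g_i\in W_{\tau_i}$. A d-rule **covers** $\Pi$ if some substitution sends its goal to that of $\Pi$, its condition into $W_0$, and its subgoals to a list met in $[0,T]$. A set of rules covers $\Pi$ if one of its members does.

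This is the declarative reading of d-rules in [15, §4.1]. In the Horn notation of that paper, each subgoal gets its own situation variable, and successive variables are linked by `not-after`. That notation can also require a subgoal to persist over an interval. Our targets make no such requirement.

**Definition 2.3** For $D=\langle g,c,g_1\cdots g_k\rangle$, let $\mathrm{plan}(D)$ be $\langle g,c,\{g_1\},\ldots,\{g_k\}\rangle$, with the variables regarded as distinct fresh constants. A rule $C$ **subsumes** $D$, written $C\succeq D$, if it covers $\mathrm{plan}(D)$.

**Lemma 2.1** If $C\succeq D$, then $C$ covers every plan that $D$ covers. Hence $\succeq$ is transitive, and a set $\Sigma$ covers every plan that $D$ covers if and only if some member of $\Sigma$ subsumes $D$.

**Proof.** Compose the two substitutions and the two assignments of times, sending time 0 to time 0. For the last claim, note that $D$ covers $\mathrm{plan}(D)$. □

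What d-rules lack is an lgg. Rules with empty conditions and propositional subgoal lists $AB$ and $BA$ have the common generalizations $A$ and $B$, but no least one. Plotkin's construction [14] applies only after the lists have been aligned.

**Definition 2.4** Let $D$ and $E$ have subgoal lists with the same sequence of predicates. To *pair* two atoms with the same predicate, replace each pair of corresponding arguments by a variable naming that pair, except that a pair of equal constants becomes that constant. The rule $\mathrm{lgg}(D,E)$ is obtained by pairing the goals, all compatible atoms of the two conditions, and the subgoals position by position. It subsumes both $D$ and $E$.

## §3 Learning D-rules from Plans

### 3.1 Learning Problem

We use Angluin's model [1] with plans as instances. The target $\Sigma$ is a finite set of d-rules. A *membership query* asks whether $\Sigma$ covers a given plan. An *equivalence query* presents a hypothesis and receives either *yes* or a plan on which the hypothesis and $\Sigma$ disagree. Hypotheses are sets of d-rules unless we say otherwise.

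A time bound must hold at every moment, in terms of the size of $\Sigma$ and the largest counterexample received so far. The learner has a supply of constants that do not occur in $\Sigma$.

Call a rule $D$ **sound** if $\Sigma$ covers $\mathrm{plan}(D)$. One membership query tests this. A rule subsumed by a sound rule is sound.

### 3.2 Learnability of D-rules with Few Slack Subgoals

**Definition 3.1** A subgoal is **slack** if it unifies with the preceding subgoal or with an atom of the condition. A **$d$-expansion** of a rule is obtained by at most $d$ insertions into its list. Each insertion either repeats a subgoal in place or puts a copy of a condition atom at the front.

An expansion covers the same plans as the original rule. Suppose that each target rule has at most $k$ subgoals, of which at most $d$ are slack. The algorithm in Fig. 1 follows Horn-learn [15], but searches for an alignment before taking an lgg.

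```
Plan-learn
1. H := {}
2. while the equivalence query on H returns <g, W0, ..., WT> do
3.    E := the ground rule with goal g and condition W0 whose list
           runs k times through W1, then k times through W2, etc.
4.    E := Reduce(E)
5.    if for some D in H there are d-expansions D', E' of D, E
         such that lgg(D', E') is defined and sound
6.    then replace one such D by Reduce(lgg(D', E'))
7.    else add E to H
8. return H

Reduce(D)
1. Put k copies of a listing of the condition at the front of the list.
2. For each condition atom, delete it if the rule stays sound.
3. For each subgoal, delete it if the rule stays sound.
```

**Fig. 1** Plan-learn

**Example 3.1** Let the target list be `clear(x), clear(y), done(x,y)`. Two examples may reduce to `clear(a), done(a,a)` and `clear(b), clear(c), done(b,c)`. Their lgg is undefined. After `clear(a)` is repeated, it is the target list. □

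If $D$ is sound, then Reduce$(D)$ is sound and subsumes $D$, and deleting any further condition atom or subgoal makes it unsound.

**Lemma 3.1** Let $D$ be the result of applying Reduce to a sound rule. Let $C$ be a sound rule with condition $c$ and at most $k$ subgoals, and let $\theta,\tau_1,\tau_2,\ldots$ witness $C\succeq D$. Then $c\theta$ is the whole condition of $D$, and every position in the list of $D$ is some $\tau_i$. If $C$ has at most $d$ slack subgoals, then the list of $C\theta$ is that of a $d$-expansion of $D$.

**Proof.** An unused position could be deleted, so there is none.

Suppose a condition atom of $D$ lies outside $c\theta$. Consider the rule tested when line 2 tried to delete it. The subgoals of $C$ that are sent to time 0, or into the part added by line 1, form a prefix of length at most $k$. They can be met in the $k$ added copies, one per copy. So $C$ subsumes the tested rule, and the atom would have been deleted.

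Finally, a subgoal with $\tau_i=0$ has the same image as an atom of $c$. A subgoal with $\tau_i=\tau_{i-1}>0$ has the same image as its predecessor. Both kinds are slack, and they account for all insertions. □

**Theorem 3.1** Sets of d-rules with at most $d$ slack subgoals per rule are exactly learnable from plans in time $N^{O(d+1)}$, where $N$ bounds the sizes of the target and the counterexamples.

**Proof.** Suppose first that $k$ is known. We show inductively that all rules in $H$ are sound. A counterexample is then covered by $\Sigma$. The rule of line 3 covers the counterexample, and it is sound because at most $k$ subgoals of a target rule are met in any one state. So the rule entering $H$ is sound and covers the counterexample. By Lemma 3.1 it has at most $k$ subgoals.

For $D\in H$, let $\Sigma_D$ be the nonempty set of target rules subsuming $D$. Suppose $C\in\Sigma_D$ also subsumes $E$. Lemma 3.1 gives expansions $D',E'$ whose lists are instances of that of $C$. Pairing the two substitutions shows $C\succeq\mathrm{lgg}(D',E')$, so line 7 is not reached. Line 6 can only shrink $\Sigma_D$. The sets $\Sigma_D$ therefore stay pairwise disjoint, and $H$ has at most $N$ rules.

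Suppose line 6 replaces $D$ by $D^*$. Then $D^*\succeq D$, so by Lemma 3.1 the numbers of condition atoms, subgoals and variables do not decrease. If all three were unchanged, $D^*$ would be a renaming of $D$. But only $D^*$ covers the counterexample, so their sum increases. Applying Lemma 3.1 to a target rule bounds this sum by $2N$. There are thus at most $N(2N+1)$ iterations, each trying $N^{O(d+1)}$ pairs of expansions.

If $k$ is unknown, use a guess $k$ for the size of $\Sigma$. Double it and restart whenever line 3 yields an unsound rule or the number of iterations exceeds $k(2k+1)$. Even with a wrong guess, an output of Reduce has no more atoms than a target rule. Hence the abandoned runs obey the same time bound. □

**Corollary 3.1** If Definition 2.2 is changed to require $0<\tau_1<\cdots<\tau_k$, then all sets of d-rules are exactly learnable from plans in polynomial time.

**Proof.** Replace line 3 by deleting atoms and non-initial states from the counterexample while it stays positive. Each remaining non-initial state has one atom, so the result is a ground rule. Omit line 1 of Reduce. A sound rule that subsumes a reduced rule now maps onto its condition and bijectively onto its list. The preceding proof applies with $d=0$. □

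## §4 Hardness of Learning D-rules from Plans

Throughout this section, $\ell$ is a sufficiently large integer. The goal has no arguments. The only subgoal predicate is the unary `at`, and we write a list of subgoals as the list of their arguments.

### 4.1 A Rule That Folds in Three Ways

There are three **types**, 0, 1 and 2. A **block** is a sequence of twelve **runs**, two for each of the six ways of assigning the roles *inner*, *outer* and *flat* bijectively to the types. A run is a sequence of $\ell^4$ **windows**.

Window $j$ has constants $a_j,b_j$ and *window variables* $u_j,p_j,q_j,r_j,s_j,v_j$. A **key** assigns a bit to each window, and this bit selects one of the two lists

$$a_j\,u_j\,p_j\,q_j\,s_j\,v_j\,b_j\qquad\text{and}\qquad a_j\,u_j\,p_j\,r_j\,s_j\,v_j\,b_j .$$

The list of a run or block is the concatenation of the lists of its windows.

For each type $t$, the **fold** $\varphi_t$ acts on each window according to the role of $t$ there:

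| role of $t$ | $u$ | $p$ | $q$ | $r$ | $s$ | $v$ | folded list |
|---|---|---|---|---|---|---|---|
| inner | $a$ | $p$ | $p$ | $s$ | $s$ | $b$ | $a\,p\,s\,b$ |
| outer | $u$ | $u$ | $v$ | $u$ | $v$ | $v$ | $a\,u\,v\,b$ |
| flat | $a$ | $a$ | $a$ | $b$ | $b$ | $b$ | $a\,b$ |

The last column is the image of the window's list with adjacent repetitions removed. It does not depend on the key.

A learner who does not know a bit may put both $q_j$ and $r_j$ into a plan, but must then choose their order. The next substitutions turn such choices into copies of folded lists.

**Definition 4.1** A **selector** $S$ of type $t$ is formed by choosing, for each of the two types $t'\ne t$, either

- (i) one window from each of the two runs in which $t$ is inner and $t'$ is outer, or
- (ii) one window from one of the two runs in which $t$ is outer and $t'$ is flat.

The substitution $\sigma_S$ sends $(p_j,s_j)$ to $(q_j,r_j)$ in windows chosen by (i), and $(u_j,v_j)$ to $(r_j,q_j)$ in windows chosen by (ii).

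There are $3(\ell^8+2\ell^4)^2\le\ell^{17}$ selectors. Give each a distinct code of 17 digits in base $\ell$.

We record selectors, one digit at a time, in *register variables* $y_i[\pi]$. Here $1\le i\le17$, and $\pi$ is a possibly empty prefix of a word $t\delta t'\delta'$, where $t\neq t'$ are types and $\delta,\delta'$ are digits. There are $O(\ell^2)$ register variables. For $\pi$ of even length, set

$$
y_i[\pi]\varphi_t=
\begin{cases}
y_i[\pi' t] & \text{if } \pi=\pi' t\delta,\\
y_i[\pi t] & \text{otherwise, if } |\pi|<4,\\
\text{a constant } Y_i[\pi] & \text{otherwise.}
\end{cases}
$$

For $S$ of type $t$ with $i$th digit $\delta$, set $y_i[\pi t]\sigma_S=y_i[\pi t\delta]$. All variables not mentioned are fixed. The definitions give

$$\varphi_t\sigma_S\varphi_t=\varphi_t\qquad\text{whenever $S$ has type $t$.}\tag{1}$$

A **$t$-product** is a substitution

$$\nu=\varphi_{t_0}\sigma_{S_0}\varphi_{t_1}\cdots\sigma_{S_{k-1}}\varphi_{t_k},$$

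where $k\ge0$, each $S_i$ has type $t_i$, and $t_k=t$. By (1), we may always assume that consecutive types differ. Write $\bar y$ for the tuple of the 17 register variables with empty $\pi$.

**Lemma 4.1** Consider all $t$-products that send $\bar y$ to one given tuple, and suppose there is at least one. Either they all equal $\varphi_t$, or there is a window $j$ such that they all send $(p_j,s_j)$ to the same reversed pair. This pair is $(b_j,a_j)$, or it is $(v_j,u_j)$ with $t$ outer in $j$.

**Proof.** The tuple $\bar y\nu$ determines $\min(k,2)$. It also determines $S_0$ and $t_1$ if $k\ge1$, and $S_1$ if $k\ge2$. If $k=0$, then $\nu=\varphi_t$. Otherwise, consider the choice that $S_0$ makes for $t_1$.

If the choice is (ii), the first three factors act on the chosen window by
$$(p,s)\mapsto(u,v)\mapsto(r,q)\mapsto(b,a).$$
Later factors fix these constants.

If the choice is (i), they act on both chosen windows by
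$$(p,s)\mapsto(p,s)\mapsto(q,r)\mapsto(v,u).$$
This suffices when $k=1$. Suppose $k\ge2$. The two windows lie in the two runs of a single role assignment, in which $t_1$ is outer. Hence $S_1$ contains at most one of them. In a window it omits, $\sigma_{S_1}$ does nothing. Since $t_2$ is inner or flat there, $\varphi_{t_2}$ sends $(v,u)$ to $(b,a)$. This window depends only on $S_0$, $t_1$ and $S_1$. □

For each window variable $w$, let $\hat w$ be a new constant naming it. Let $B$ be the smallest set of atoms that contains every $R(\bar y,\hat w,w)$ and is closed under every $\varphi_t\sigma_S$ with $S$ of type $t$. Since $R$ has arity 19, the set $B$ has size $\ell^{O(1)}$ and can be computed in time $\ell^{O(1)}$. We use three immediate facts.

- **(B1)** Each atom of $B$ contains at most one window variable.
- **(B2)** $B\varphi_t\sigma_S\subseteq B$ for every selector $S$ of type $t$.
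- **(B3)** The $R$-atoms of $B\varphi_t$ are the atoms $R(\bar y\nu,\hat w,w\nu)$, where $\nu$ is a $t$-product.

The **open block** has condition $B$ and the list given by the key. The **block folded to $t$** has condition $B\varphi_t$ and the folded list.

Take $m\le2^\ell$ blocks with disjoint variables and constants, and a key for all their windows. For $\alpha\in\{0,1,2,*\}^m$, let block $i$ be open if $\alpha_i=*$ and folded to $\alpha_i$ otherwise. The rule $D_\alpha$ unites the conditions of these blocks and concatenates their lists.

A word $z\in\{0,1,2\}^m$ *extends* $\alpha$ if it agrees with $\alpha$ outside the stars. In that case the folds witness $D_\alpha\succeq D_z$. The rule $D_z$ and the plan $E_z=\mathrm{plan}(D_z)$ do not depend on the key.

**Lemma 4.2** $D_\alpha$ covers $E_z$ if and only if $z$ extends $\alpha$.

**Proof.** We have just seen the "if" direction. Let $\theta$ witness that $D_\alpha$ covers $E_z$. Consider a block that $\alpha$ folds to $t'$ and $z$ folds to $t$.

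The atoms $R(\bar y,\hat w,w)\varphi_{t'}\theta$ share their first 17 arguments. Because of the constants $\hat w$, they lie in the set $B\varphi_t$ of the same block. By (B3), there are $t$-products $\nu_w$, all agreeing on $\bar y$, such that $w\varphi_{t'}\theta=w\nu_w$.

In every window, $p_j\varphi_{t'}$ precedes $s_j\varphi_{t'}$ in the folded list. The plan $E_z$ visits each object at most once. It visits $a_j$ strictly before $b_j$, and $u_j$ strictly before $v_j$ where $t$ is outer. This excludes the second alternative of Lemma 4.1. Hence $w\varphi_{t'}\theta=w\varphi_t$ for every window variable $w$.

Take a window in which $t$ is outer. There $\varphi_t$ separates $p_j$ from $q_j$, so $\varphi_{t'}$ does too. Only the outer type does so, and therefore $t'=t$. □

### 4.2 Hardness of a Single D-rule

**Definition 4.2** Fix a plan $\Pi$, a run, an interval $I$, and an assignment $\eta$ to the register variables occurring in the condition $B$ of the run's block. Let $K(\eta,I)$ be the set of strings $\lambda\in\{0,1\}^{\ell^4}$ for which some $\theta$ extending $\eta$ satisfies both of the following:

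- $B\theta\subseteq W_0$;
- the list of the run with bits $\lambda$ is, under $\theta$, met in $I$.

The plan **exposes** the key if, for some run, some $K(\eta,I)$ has that run's part of the key as its only member.

**Lemma 4.3** A fixed plan of size at most $2^\ell$ exposes a uniformly random key with probability at most $2^{-\ell}$.

**Proof.** The sets $K(\eta,I)$ do not depend on the key, and they are empty unless $\eta$ takes its values among the objects of $W_0$. Over all runs, at most $12m\,(2^\ell)^{O(\ell^2)}=2^{O(\ell^3)}$ of them are nonempty. Each singleton matches the key with probability $2^{-\ell^4}$. □

The next lemma is where the linearity of time is used.

**Lemma 4.4** If $\Pi$ does not expose the key, then $D_\alpha$ covers $\Pi$ if and only if $D_z$ covers $\Pi$ for some $z$ extending $\alpha$.

**Proof.** The "if" direction follows from Lemma 2.1. For the converse, blocks share no variables. It is therefore enough to show that if an open block is satisfied within an interval, then so is one of its folds.

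Let $\theta$ satisfy the open block, and let $\eta$ be its restriction to the register variables. Cut the interval into twelve consecutive intervals, sharing endpoints, in which the twelve runs are met.

*Orienting the runs.* For a run with interval $I$, the set $K(\eta,I)$ contains the true bits. Since the key is not exposed, it contains another string as well. Choose a window $j$ where the two differ. We obtain two witnesses $\theta^q,\theta^r$ extending $\eta$, together with times in $I$, whose lists contain $q_j$ and $r_j$ respectively. Call the run *forward* if the first meets $q_j$ no later than the second meets $r_j$, and *backward* otherwise.

*Choosing a type.* Say that $t$ *beats* $t'$ if both runs with $t$ inner and $t'$ outer are forward, or if some run with $t$ outer and $t'$ flat is backward. For every ordering $t,t',t''$ of the types, the two runs in which these are respectively inner, outer and flat show that

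$$t\text{ beats }t'\quad\text{or}\quad t'\text{ beats }t''.\tag{2}$$

Some type beats both others. If not, map each type to another type that it fails to beat. A map on three points without fixed points contains a path $t\mapsto t'\mapsto t''$ through all three, which contradicts (2).

Let $t$ beat both other types. The chosen windows then contain a selector $S$ of type $t$ whose choices (i) lie in forward runs and whose choices (ii) lie in backward runs. A selector has at most one window in each run.

*Splicing.* Define $\theta^*$ to agree with $\theta$ except in the runs containing a window $j$ of $S$.

- In a forward run, use $\theta^q$ for $q_j$ and the earlier windows, and $\theta^r$ for $r_j$ and the later windows.
- In a backward run, use $\theta^r$ for $r_j$ and the earlier windows, and $\theta^q$ for $q_j$ and the later windows.

All these witnesses extend $\eta$ and send $B$ into $W_0$. By (B1), $B\theta^*\subseteq W_0$. By (B2), the substitution $\sigma_S\theta^*$ sends the folded condition $B\varphi_t$ into $W_0$.

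It remains to meet the folded list under $\sigma_S\theta^*$. In a window outside $S$, the folded list is fixed by $\sigma_S$ and is a sublist of $a\,u\,p\,s\,v\,b$. Every witness for that run meets this list. In a window of $S$, the image under $\sigma_S$ is $a\,q\,r\,b$ if the run is forward and $a\,r\,q\,b$ if it is backward. Follow the times of the first witness through the second entry, and then switch to the times of the other witness. By the orientation of the run, the switch does not go back in time. Each run is thus met in its own interval. □

**Theorem 4.1** For every large $\ell$ and every possibly randomized learner whose hypotheses are sets of d-rules, there are a target consisting of one d-rule of size $\ell^{O(1)}$ and a teacher such that the following holds with probability at least $1-2^{-\ell/2}$. As long as the total size of the learner's queries and output is at most $2^{\ell/4}$, it does not identify the target, and every counterexample has size $\ell^{O(1)}$. Apart from its goal, the target uses only the predicates $R$ and `at`.

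**Proof.** Let $m=\ell$, and let the target be $D_{*\cdots*}$ with a random key. Let $U$ be the set of plans covered by some $D_z$ with $z\in\{0,1,2\}^m$. We describe an imaginary teacher who answers according to $U$ and never consults the key.

Membership queries are answered by membership in $U$. Let $H$ be a hypothesis with fewer than $3^m$ rules. If $H$ misses some $E_z$, the teacher returns that plan. Otherwise one rule $C\in H$ covers two different plans $E_z$ and $E_{z'}$.

In this case, the pairs of times at which the subgoals of $C$ are met in the two plans form a chain. Add $(0,0)$ and remove repetitions. Build a plan $\Pi$ with one state for each pair $(\tau,\tau')$ in the chain. This state consists of all pairings of an atom in state $\tau$ of $E_z$ with an atom in state $\tau'$ of $E_{z'}$, as in Definition 2.4, with new constants naming the unequal pairs.

The plan $\Pi$ has size $\ell^{O(1)}$, and $C$ covers it. If some $D_x$ covered $\Pi$, then by projection it would cover both $E_z$ and $E_{z'}$, contrary to Lemma 4.2. So $\Pi\notin U$, and the teacher returns $\Pi$.

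Treat the learner's output as a last equivalence query, and fix its random choices. Within the size limit, its dialogue with the imaginary teacher involves at most $2^{\ell/4}$ plans. These have size at most $2^\ell$ and are independent of the key. By Lemma 4.3, the probability that one of them exposes the key is at most $2^{-\ell/2}$. If none does, Lemma 4.4 shows that every answer is correct for the target. In particular, every hypothesis is wrong.

The real teacher gives the imaginary answer whenever it is correct. Averaging over keys yields a target with the stated property. □

This target has $O(\ell^5)$ subgoals. The bound in Theorem 3.1 therefore cannot be improved to $2^{d^{o(1)}}N^{O(1)}$.

### 4.3 Other Hypothesis Languages

We now allow targets with several rules, and we enlarge the vocabulary in two ways. First, each block has its own copy of $R$. Second, before closing $B$, we add one atom $A(\cdots)$ listing all register variables with $|\pi|$ even, where $A$ is also private to the block. The first five factors of a product with $k\geq2$ send all these variables to constants, so $B$ still has size $\ell^{O(1)}$. Facts (B1)–(B3) and the proofs of Lemmas 4.1–4.4 are unaffected.

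Encode $x\in\{0,1\}^n$ by the word $\tilde x=x_1x_1\cdots x_nx_n$ on $m=2n$ blocks. Call all other words in $\{0,1,2\}^m$ *malformed*. For a DNF formula $F$, let $\Sigma_F$ contain the following rules $D_\alpha$, all with the same key:

- for each term of $F$, the rule that folds the blocks of the term's variables to their required values and leaves the rest open;
- for each $i$ and each pair of types other than $(0,0)$ and $(1,1)$, the rule that folds blocks $2i-1$ and $2i$ to that pair and leaves the rest open.

By Lemma 4.2, $\Sigma_F$ covers $E_{\tilde x}$ exactly when $F(x)=1$.

For any Boolean function $f$, define the **$f$-label** of a plan as follows. It is 1 if the plan is covered by some $D_z$ with $z$ malformed. Otherwise it is $f(x)$ if some $D_{\tilde x}$ covers the plan, and 0 if none does.

**Lemma 4.5** The $f$-label of $\Pi$ is well defined. It can be computed in time polynomial in $|\Pi|$, $\ell$ and $n$, with at most one evaluation of $f$. If $\Pi$ does not expose the key, then its $F$-label says whether $\Sigma_F$ covers it.

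**Proof.** Suppose $D_{\tilde x}$ and $D_{\tilde x'}$ both cover $\Pi$, with $x_i\ne x'_i$. One of them finishes block $2i-1$ no later than the other. Following it that far, and following the other afterwards, shows that a malformed $D_z$ covers $\Pi$. So the label is well defined. The last claim follows from Lemma 4.4.

For a folded block, the $A$-atom leaves at most $|\Pi|$ assignments to the register variables. Once one is fixed, each window variable has its own set of admissible values and occurs once in the list. A greedy scan therefore finds the earliest finishing time from any given start.

Now process the blocks in order, always taking the earliest finish among the types that a given $\alpha$ permits. This finds a $z$ extending $\alpha$ such that $D_z$ covers $\Pi$, if one exists. The label is determined by $7n+1$ such searches and one value of $f$. □

**Theorem 4.2** If sets of d-rules are polynomial-time PAC-learnable from plans with membership queries, using any polynomial-time evaluable hypotheses, then DNF formulas are polynomial-time PAC-learnable with membership queries.

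**Proof.** Let $F$ be the unknown formula, and let $\varepsilon,\delta$ be the accuracy and confidence parameters. Take $\ell$ to be the sum of $n$, the size bound for $F$, $\lceil1/\varepsilon\rceil$, $\lceil1/\delta\rceil$ and a large constant. On the targets $\Sigma_F$, with confidence parameter $\delta/2$, the learner takes $\ell^{O(1)}\le2^{\ell/4}$ steps.

Run it for that many steps. Convert each example $x$ to $E_{\tilde x}$, and answer its queries by their $F$-labels. This simulation does not use the key. For a random key, Lemmas 4.3 and 4.5 show that it is a correct run on $\Sigma_F$, except with probability $2^{-\ell/2}\le\delta/2$. From the resulting hypothesis $h$, return the function $x\mapsto h(E_{\tilde x})$. □

DNF is not efficiently PAC-learnable if local pseudorandom generators of every polynomial stretch exist [8, Assumption 2.1 and Theorem 3.1]. Membership queries do not change this if there are one-way functions secure against polynomial-size circuits [3]; the two results are combined in this way in [5]. Under these two assumptions, the learner of Theorem 4.2 does not exist.

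Horn clauses are NP-hard to evaluate, so the hypotheses used in [15] need a separate argument. As in that paper, we read a plan as a ground clause. Its body contains `not-after`$(\tau,\tau')$ for $\tau\le\tau'$, and it contains each fact annotated with the endpoints of every maximal interval on which the fact holds. A Horn clause covers the plan if it subsumes this ground clause. In the plans $E_z$, every fact holds in exactly one state.

**Lemma 4.6** For any Horn clause, the set of $x$ such that the clause covers $E_{\tilde x}$ is empty or a subcube of $\{0,1\}^n$.

**Proof.** Let $\theta,\theta'$ witness that the clause covers $E_z$ and $E_{z'}$. For each block choose one of the two plans, and let $z''$ be the resulting word. It suffices to show that the clause covers $E_{z''}$.

Each type has each role in four runs, so a block occupies the same situations in all these plans. Put situation 0 in an extra block 0. If the two values of a variable belong to the same block, give it the value from the chosen plan. Otherwise take the earlier of the two blocks. Send a situation variable to the last situation of that block, and an object variable to the object visited in that situation.

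The $R$- and $A$-atoms are preserved because their predicates are private to one block. An `at`-atom is preserved because, in each plan, its situation and its object lie in the same block. From the first argument of a `not-after` atom to the second, the earlier of the two blocks cannot decrease. If it stays the same, then either all four values lie in that block, or the second argument is sent to its last situation. So these atoms are preserved too. Constants of the clause and the final situation in its head are unchanged. □

The last ingredient is a propositional tool, for which we claim no novelty. Its proof uses flow constraints in the style of Tseitin [16].

**Lemma 4.7** For $\ell$ a large power of two, there are a function $f$ of $\ell^{O(1)}$ variables and a random DNF formula $F$ of size $\ell^{O(1)}$ such that:

1. for every $x$, $\Pr[F(x)\ne f(x)]\le(\ell+1)2^{-\ell}$;
2. every DNF formula for $f$ has at least $(4/3)^\ell$ terms.

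**Proof.** Let $L=2\ell^2$, and orient the edges of the $L\times L$ grid. An input gives each edge a flow modulo $\ell^2$, written in binary, and gives the first vertex of each row a supply bit. One corner has an additional fixed supply of $\ell$. The input is *balanced* if net outflow equals supply, modulo $\ell^2$, at every vertex.

Summing over the vertices shows that a balanced input has either $L-\ell$ or $L/2-\ell$ supply bits equal to 1. Call it *heavy* or *light* accordingly. Let $f$ be 0 exactly on the light inputs.

The formula $F$ has a term for each way of violating balance at one vertex. It also has $\ell+1$ monotone terms on disjoint random sets of $\ell$ supply bits. A heavy input has only $\ell$ zero supply bits, so it satisfies one of these terms. A light input satisfies each with probability at most $2^{-\ell}$. This proves the first claim.

For the second, choose a heavy input uniformly at random. Its zero supply bits form a uniformly random $\ell$-set. We show that any term implying $f$ holds with probability at most $(3/4)^\ell$. This is immediate if the term sets at least $L/4$ supply bits to 1.

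Suppose the term mentions at least $L/8$ edges. Then at least $L/32$ unit squares contain a mentioned edge, and a checkerboard coloring gives $L/64$ of them that share no edge. Adding independent uniform circulations around these squares preserves the distribution. The term thus holds with probability at most $2^{-L/64}\le(3/4)^\ell$.

In the remaining case, the term holds on no heavy input. Suppose it held on one. The rows with no mentioned edge are joined by a column with no mentioned edge. At least $L-L/8-L/4-\ell\ge\ell^2$ of these rows have an unmentioned supply bit equal to 1. Switch off $\ell^2$ such bits. The total change is zero modulo $\ell^2$, so balance can be restored within this connected subgraph. The result is a light input satisfying the term, a contradiction. □

**Theorem 4.3** For $\ell$ a large power of two, the lower bound of Theorem 4.1 holds for learners that conjecture arbitrary non-recursive Horn definitions, with a target that is a set of d-rules of total size $\ell^{O(1)}$.

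**Proof.** Take $f$ and $F$ from Lemma 4.7, and let the target be $\Sigma_F$ with an independent random key. The imaginary teacher answers membership queries by $f$-labels. By Lemmas 4.6 and 4.7, a hypothesis with at most $2^{\ell/4}<(4/3)^\ell$ clauses disagrees with $f(x)$ on some $E_{\tilde x}$. The teacher returns that plan.

By Lemmas 4.3, 4.5 and 4.7, each answer is wrong for the target with probability at most $(\ell+2)2^{-\ell}$. A union bound over $2^{\ell/4}$ answers, followed by averaging over $F$ and the key, completes the proof as before. □

## §5 Discussion

The application in [15] depends on the freedom to ask about partially ordered histories. Theorem 4.3 shows that no change of algorithm can remove this dependence. By Lemma 2.1, the lower bounds also apply to a teacher who tells the learner whether any proposed d-rule is subsumed by a target rule. Strong compactness alone is therefore not enough for learning.

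Later algorithms for first-order Horn expressions [13, 4] and for unions of conjunctive queries [7, 6] also combine examples and then prune the result. They work in instance spaces that contain the combined examples. Theorem 3.1 adapts this scheme to plans by adding a search over expansions.

The closest results on linear traces are those of Fortin et al. [9], extended to ontologies by Jung et al. [12]. Given a size bound, Fortin et al. learn one path-shaped query with tree-shaped components in polynomial time. Their language includes the operator "now or later", and they observe that it is harder to characterize by examples than its strict version. In their queries, different moments share only the answer variable. A d-rule may share arbitrary variables among its subgoals and its condition, and Theorem 4.1 shows that a single path is then unlearnable. Theorem 3.1 and Corollary 3.1 allow both unions and arbitrary sharing, at the price of equivalence queries.

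Answering according to a concept that has no small representation is the method of approximate fingerprints [2] and certificates [10]. Hellerstein and Raghavan [11] apply it to DNF hypotheses of restricted size. Making malformed instances trivially positive, as in Section 4.3, follows Angluin and Kharitonov [3]. The splicing step in Lemma 4.4 is a form of the classical crossing-sequence argument. The new element is the three-way fold. However a plan orders the alternatives in the twelve runs, one of the folds appears, so a single rule conceals its key without help from other rules.

Our lower bounds let the learner ask about any sequence of states, so they persist if its queries are restricted further. Our algorithm, on the other hand, does not check its queries against the operators of a particular domain. We have not tried to minimize the arity of $R$, and we do not know whether a single rule remains hard with binary predicates. It is also open whether the bound $N^{O(d+1)}$ can be replaced by $2^{O(d)}N^{O(1)}$.

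## References

1) Angluin, D., "Queries and concept learning," *Machine Learning 2*, 319–342, 1988.

2) Angluin, D., "Negative results for equivalence queries," *Machine Learning 5*, 121–150, 1990.

3) Angluin, D., Kharitonov, M., "When won't membership queries help?" *Journal of Computer and System Sciences 50*, 336–355, 1995.

4) Arias, M., Khardon, R., "Learning closed Horn expressions," *Information and Computation 178*, 214–240, 2002.

5) Attias, I., Reyzin, L., Srebro, N., Vardi, G., "On the hardness of learning regular expressions," arXiv:2510.04834, 2025.

6) ten Cate, B., Dalmau, V., "Conjunctive queries: unique characterizations and exact learnability," in *Proceedings of ICDT*, 2021. arXiv:2008.06824.

7) ten Cate, B., Dalmau, V., Kolaitis, P., "Learning schema mappings," *ACM Transactions on Database Systems 38*, 4, 2013.

8) Daniely, A., Vardi, G., "From local pseudorandom generators to hardness of learning," in *Proceedings of COLT*, 2021. arXiv:2101.08303.

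9) Fortin, M., Konev, B., Ryzhikov, V., Savateev, Y., Wolter, F., Zakharyaschev, M., "Unique characterisability and learnability of temporal instance queries," in *Proceedings of KR*, 2022. arXiv:2205.01651.

10) Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., Wilkins, D., "How many queries are needed to learn?" *Journal of the ACM 43*, 840–862, 1996.

11) Hellerstein, L., Raghavan, V., "Exact learning of DNF formulas using DNF hypotheses," *Journal of Computer and System Sciences 70*, 435–470, 2005.

12) Jung, J. C., Ryzhikov, V., Wolter, F., Zakharyaschev, M., "Unique characterisability and learnability of temporal queries mediated by an ontology," arXiv:2306.07662, 2023.

13) Khardon, R., "Learning function-free Horn expressions," *Machine Learning 37*, 241–275, 1999.

14) Plotkin, G., "A note on inductive generalization," *Machine Intelligence 5*, 153–163, 1970.

15) Reddy, C., Tadepalli, P., "Learning Horn definitions: theory and an application to planning," *New Generation Computing 17*, 77–98, 1999.

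16) Tseitin, G. S., "On the complexity of derivation in propositional calculus," in *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 115–125, 1970.
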